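# Exact Learning Rates for Kernel-Based Expectile Regression with Unbounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farooq and Steinwart showed that support vector machines with Gaussian kernels learn a conditional expectile of Besov smoothness $\alpha$ at the rate $(\log n)^{2l+d+1}n^{-2\alpha/(2\alpha+d)}$, where $l$ describes the tail of the response. We determine how far this can be improved. For their parameters, the exact exponent of the logarithm is $2l+d/2$. For the best parameters it is $4l\alpha/(2\alpha+d)$, and no estimator does better under their assumptions. Gaussian kernels pay this factor even for Hölder targets and bounded design densities, however the width and the regularization are chosen, whereas Sobolev kernels avoid it there. If the response has only $q>2$ moments, the gap between the two kernels is a power of $n$, for every finite $q$. All results include least squares regression.

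## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times\mathbb R$, where $X$ is the closed unit ball of $\mathbb R^d$. For fixed $\tau\in(0,1)$, the conditional $\tau$-expectile $f^\star$ minimizes the risk of the asymmetric least squares loss
$$L_\tau(y,t)=|\tau-\mathbf 1_{\{y<t\}}|\,(y-t)^2,$$
see [13]. Given a reproducing kernel Hilbert space (RKHS) $H$ and $\lambda>0$, the support vector machine (SVM) estimates $f^\star$ by
$$f_{D,\lambda}=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL_\tau(y_i,f(x_i)).$$
We write $f_{D,\lambda,\gamma}$ when $H$ is the RKHS $H_\gamma$ of the Gaussian kernel $\exp(-|x-x'|^2/\gamma^2)$. For $\tau=1/2$ this is kernel ridge regression.

For least squares and targets of Besov smoothness $\alpha$, Eberts and Steinwart [4] obtained the rate $n^{-2\alpha/(2\alpha+d)}$ up to an arbitrarily small power of $n$. Farooq and Steinwart [5] treated all $\tau$ and reduced the extra factor to $(\log n)^{d+1}$ for bounded responses. Under the tail condition $P(|y|>c\varrho^l)\le e^{-\varrho}$, their factor is $(\log n)^{2l+d+1}$. The factor $(\log n)^{d+1}$ reappears in the later analysis [6]. No logarithm is needed for periodic Gaussian kernels in the white noise model [10], so one might expect all these factors to come from the proofs.

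We show that a definite part of the factor is real. The table lists the exponent of $\log n$ in front of $n^{-2\alpha/(2\alpha+d)}$, with $l=0$ standing for bounded responses. Each entry below the first row is both an upper and a lower bound.

| Method | Besov class of [5] | Hölder targets |
|---|---|---|
| Upper bound in [5] | $2l+d+1$ | $2l+d+1$ |
| Gaussian SVM, parameters of [5] | $2l+d/2$ | $2l+d/2$ |
| Gaussian SVM, best parameters | $4l\alpha/(2\alpha+d)$ | $4l\alpha/(2\alpha+d)$ |
| Best estimator | $4l\alpha/(2\alpha+d)$ | $0$ |

For polynomial tails the effect is larger. With $q>2$ moments, the best power of $1/n$ that a Gaussian SVM can achieve on either class is
$$\beta=\Big(1+\frac d{2\alpha}+\frac2q\Big)^{-1}.\tag{1}$$
For example, take Hölder targets with $d=\alpha=1$ and $q=6$. A Sobolev kernel attains $n^{-2/3}$, while no tuning of the Gaussian kernel improves the exponent in $n^{-6/11}$.

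The reason is that the tail condition restricts only the marginal law of $y$, so the noise may be large where inputs are rare. Spline-type estimators smooth more strongly in such regions [14]. The resolution of a Gaussian SVM depends only logarithmically on the design density. If it resolves the signal where inputs are frequent, it must therefore fit the noise where they are rare. The main work is to prove this for all $\lambda,\gamma>0$ simultaneously, for a nonlinear estimator, and after clipping.

The closest precedents that we know concern other settings. Mourtada, Vaškevičius and Zhivotovskiy [12] show that distribution-free linear regression requires a bound on the conditional second moment. They also remove a logarithm for truncated least squares by means of leverage scores, as we do in our upper bound. Han and Wellner [7] show that heteroscedastic errors can slow down least squares despite finite moments. Under *conditional* moment bounds, kernel ridge regression keeps its optimal rates [11]. Minimax rates for expectiles in location-scale models are given in [19].

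Section 2 describes the resolution of Gaussian RKHSs. Section 3 contains an oracle inequality, the learning rates and the lower bounds. All proofs are in Section 4.

## 2 Properties of Gaussian RKHSs: Widths and Resolution

In this section, $c,C>0$ depend only on $d$. We regard $H_\gamma$ as a space of functions on $\mathbb R^d$. With $\mathcal F$ the unitary Fourier transform, its norm is
$$\|f\|_{H_\gamma}^2=(\pi\gamma^2)^{-d/2}\int|\mathcal Ff(\omega)|^2e^{\gamma^2|\omega|^2/4}\,d\omega,\tag{2}$$
see [18, Theorem 10.12]. By [15, Theorem 4.42], the functions
$$e_\nu(x)=\Big(\frac{2^{|\nu|}}{\gamma^{2|\nu|}\nu!}\Big)^{1/2}x^\nu e^{-|x|^2/\gamma^2},\qquad\nu\in\mathbb N_0^d,\tag{3}$$
form an orthonormal basis.

For an RKHS $H$ with kernel $k$, write $k_x=k(x,\cdot)$. Let $N(\varepsilon)$ be the smallest dimension of a subspace $V\subset H$ with $\operatorname{dist}(k_x,V)^2\le\varepsilon$ for all $x\in X$. Our first estimate combines localization, as in [17], with truncation of the basis (3), as in [9].

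**Lemma 1.** *For $H=H_\gamma$, $\varepsilon\in(0,1]$ and $\Lambda=\log(e/\varepsilon)$, we have $N(\varepsilon)\le C(\sqrt\Lambda/\gamma+\Lambda)^d$.*

We say that $g\in L_2(\mathbb R^d)$ has *bandwidth* $m$ if $\mathcal Fg$ vanishes outside $\{|\omega|\le m\}$. Let $\Pi_m$ be the real polynomials of degree at most $m$ in each variable, and put
$$\kappa_\gamma(m)=m\log(1+m\gamma^2).$$
Note that $\kappa_\gamma(Km)\ge K\kappa_\gamma(m)$ for $K\ge1$. The next theorem says that, for every width, $\kappa_\gamma(m)$ is the logarithmic cost of reaching frequency $m$.

**Theorem 2.** *There is a constant $C_1=C_1(d)\ge1$ such that the following holds for all $\gamma>0$.*

*i) If $g$ has bandwidth $m\ge1$, then some $\tilde g\in H_\gamma$ satisfies*
$$\sup_X|g-\tilde g|\le e^{-m}\|g\|_{L_2},\qquad\|\tilde g\|_{H_\gamma}^2\le C(1+\gamma^{-d})e^{C_1\kappa_\gamma(m)}\|g\|_{L_2}^2.$$

*ii) If $f\in H_\gamma$ and $\kappa_\gamma(m)\ge1$, then some $F\in\Pi_m$ satisfies*
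$$\sup_X|f-F|\le C(1+m)^de^{-\kappa_\gamma(m)/8}\|f\|_{H_\gamma}.$$

For very small $\lambda$, an SVM might fit the noise by spikes too narrow to affect its risk. The following lemma will exclude this. The idea of controlling growth on most small cells goes back to Donnelly and Fefferman [3].

**Lemma 3.** *Divide a cube $Q$ into $G^d$ congruent cells, and let $K\ge1$, $\eta\in(0,1]$ and $F\in\Pi_{KG}$. If $\sup|F|\ge1$ on at least $\eta G^d$ cells, then*
$$\operatorname{vol}\{x\in Q:|F(x)|\ge1/4\}\ge c\,\eta\Big(\frac{\eta}{K\log(2G)}\Big)^{2d}\operatorname{vol}Q.$$

## 3 Oracle Inequalities, Learning Rates and Lower Bounds

Fix $\alpha,R>0$, $q\in(2,\infty]$, $l\ge0$ and $c_0\ge2$. We assume
$$P(|y|>T(u))\le u\quad\text{for all }u\in(0,1],\qquad T(u)=c_0u^{-1/q}\big(\log(e/u)\big)^l.\tag{4}$$
For $q=\infty$ this is the condition of [5], up to the value of the constant. For $q<\infty$ and $l=0$ it follows from $\mathbb E|y|^q\le c_0^q$. Let $s=\lfloor\alpha\rfloor+1$, and let $\Delta_t^s$ be the $s$-th difference with step $t\in\mathbb R^d$.

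**Definition 4.** The class $\mathcal P$ consists of the distributions satisfying (4) whose conditional expectile has a version $f^\star:\mathbb R^d\to[-1,1]$ with
$$\|f^\star\|_{L_2(\mathbb R^d)}\le R,\qquad\|\Delta_t^sf^\star\|_{L_2(P_X)}\le R|t|^\alpha\quad\text{for all }t.$$
The subclass $\mathcal P_0$ of *Hölder targets* also requires that $f^\star$ vanish outside $X$ and that $\|\Delta_t^sf^\star\|_\infty\le R|t|^\alpha$.

The smoothness condition in $\mathcal P$ is the assumption $f^\star\in B^\alpha_{2,\infty}(P_X)$ of [5], with the seminorm written out in [6].

Let $[f]_M$ be $f$ clipped to $[-M,M]$, and put
$$\mathcal E_M(f)=\|[f]_M-f^\star\|_{L_2(P_X)}^2,\qquad\mathcal E=\mathcal E_1.$$
By the calibration inequality of [5], the excess $L_\tau$-risk of $[f]_M$ lies between $c_\tau\mathcal E_M(f)$ and $\mathcal E_M(f)$, where $c_\tau=\min\{\tau,1-\tau\}$. Moreover, $\mathcal E\le\mathcal E_M$ for $1\le M\le\infty$. Our lower bounds thus hold for all these clipping levels, and also without clipping.

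From now on, $c,C>0$ may depend on the fixed parameters, but not on $n,P,\lambda,\gamma,M$ or $\varrho$. We always take $n$ sufficiently large. Define
$$\Phi(u)=\int_0^{\min\{u,1\}}T(v)^2\,dv,\qquad\mathcal V(\lambda)=\frac1{n\lambda}\int_0^1\Phi\Big(\frac{\lambda N(\varepsilon)}\varepsilon\Big)\,d\varepsilon.$$

**Theorem 5.** *Let $H$ be a separable RKHS with a measurable kernel satisfying $k(x,x)\le1$. Let $P\in\mathcal P$, $\lambda>0$ and $f_0\in H$, and put $\mathcal A=\lambda\|f_0\|_H^2+\|f_0-f^\star\|_{L_2(P_X)}^2$.*

*i) We have $\mathbb E\,\mathcal E(f_{D,\lambda})\le C(\mathcal A+\mathcal V(\lambda))$.*

*ii) If $q=\infty$ and $M,\varrho\ge1$, then with probability at least $1-3e^{-\varrho}$,*
$$\mathcal E_M(f_{D,\lambda})\le C\Big(\mathcal A+\varrho\big(M^2+(\varrho+\log n)^{2l}\big)\frac{N(\lambda)+1}n+\frac{\varrho\|f_0\|_\infty^2}n\Big).$$

With $\beta$ from (1), set
$$r_n=\Big(\frac{(\log n)^{2l}}n\Big)^\beta,\qquad h_n=r_n^{1/(2\alpha)}.$$
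These sequences balance bias and variance when the noise has size $T(r_n)$:
$$h_n^{2\alpha}=r_n\asymp\frac{T(r_n)^2}{nh_n^d}.\tag{5}$$

**Corollary 6.** *The following bounds hold uniformly over $P\in\mathcal P$.*

*i) Choose $(\lambda,\gamma)=(n^{-2},h_n\sqrt{\log n})$ if $q=\infty$, and $(\lambda,\gamma)=(r_nh_n^d,h_n)$ if $q<\infty$. Then $\mathbb E\,\mathcal E(f_{D,\lambda,\gamma})\le Cr_n$. For $q=\infty$ and $\varrho\ge1$, we also have $\mathcal E(f_{D,\lambda,\gamma})\le C\varrho^{2l+1}r_n$ with probability at least $1-3e^{-\varrho}$.*

*ii) For $q=\infty$ and the parameters*
$$\lambda=c_1n^{-1},\qquad\gamma=c_2n^{-1/(2\alpha+d)}\tag{6}$$
*of [5], both bounds hold with $r_n$ replaced by $(\log n)^{2l+d/2}n^{-2\alpha/(2\alpha+d)}$.*

*iii) Train on one half of the sample for all $\lambda,\gamma\in\{2^{-i}:0\le i\le3\log_2n\}$. Clip at $1$ and select the function with the smallest empirical $L_\tau$-risk on the other half. Its expected error is at most $Cr_n$.*

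The probability bounds remain valid for the clipping level $M\asymp(\varrho+\log n)^l$ of [5]. The procedure in iii) needs no knowledge of $\alpha$, $q$ or $l$. The next theorem shows that $r_n$ cannot be improved.

**Theorem 7.** *Every estimator $D\mapsto f_D$ satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\|f_D-f^\star\|_{L_2(P_X)}^2\ge cr_n.$$

The proof uses targets that are rough where inputs are rare, which the weighted Besov norm permits. Our main result shows that Gaussian kernels suffer the loss without such targets. For $\theta\in(0,1)$, define $r_{n,\theta}$ like $r_n$, with $2/q$ in (1) replaced by $2\theta/q$. For $q=\infty$ we have $r_{n,\theta}=r_n$.

**Theorem 8.** *For every $\theta\in(0,1)$ there are distributions $P_n\in\mathcal P_0$, with piecewise constant design densities bounded uniformly in $n$, such that*
$$\inf_{\lambda>0,\ \gamma>0}\mathcal E(f_{D,\lambda,\gamma})\ge c\,r_{n,\theta}$$
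*with probability tending to one under $P_n^n$. If $q=\infty$, then on the same event the parameters (6) give*
$$\mathcal E(f_{D,\lambda,\gamma})\ge c(\log n)^{2l+d/2}n^{-2\alpha/(2\alpha+d)}.$$

The infimum is taken after the sample is drawn. It therefore covers every tuning rule, including one that knows $P_n$. The loss is due to the kernel, as the last result shows.

**Corollary 9.** *Let $q>4\alpha/d$, and choose $m$ with $\max\{\alpha,d/2\}<m<qd/4$ and $m-d/2\notin\mathbb N$. The SVM with $H=W_2^m(\mathbb R^d)$ and $\lambda=n^{-2m/(2\alpha+d)}$ satisfies*
$$\sup_{P\in\mathcal P_0}\mathbb E\,\mathcal E(f_{D,\lambda})\le Cn^{-2\alpha/(2\alpha+d)},$$
*which is the minimax rate on $\mathcal P_0$. If $q\le4\alpha/d$, Sobolev kernels achieve every exponent below $q/(q+2)$.*

We close by comparing these results with [5]. The tail condition used there leaves the power of $n$ unchanged, but by Theorem 7 it does change the minimax rate. Corollary 6 removes all the remaining slack. For finite $q$, we have $\beta<\min\{2\alpha/(2\alpha+d),\,q/(q+2)\}$, so Gaussian SVMs are polynomially suboptimal on $\mathcal P_0$. Their rate adaptivity, which is counted among the strengths of the Gaussian kernel [8, Section 5.7], thus fails under marginal moment assumptions.

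As usual for minimax bounds, the hard distributions depend on $n$. For $q=\infty$, all rates above are sharp up to constants. For $q<\infty$ this is true on $\mathcal P$, while on $\mathcal P_0$ we determine the Gaussian rate only up to a factor $n^{o(1)}$.

## 4 Proofs

### 4.1 Proofs of Section 2

**Proof of Lemma 1.** Cover $X$ by at most $C(1+1/(\gamma\sqrt\Lambda))^d$ balls of radius $\gamma\sqrt\Lambda$. Let $x$ lie in the ball with centre $z$. The functions $e_\nu(\cdot-z)$ form an orthonormal basis, and $\sum_{|\nu|>5\Lambda}e_\nu(x-z)^2$ is the probability that a Poisson variable with mean $2|x-z|^2/\gamma^2\le2\Lambda$ exceeds $5\Lambda$. This probability is at most $e^{2\Lambda(e-1)-5\Lambda}\le\varepsilon$. Hence we may take $V$ to be the span of all $e_\nu(\cdot-z)$ with $|\nu|\le5\Lambda$ and $z$ a centre. ∎

**Proof of Theorem 2.** i) Assume $\|g\|_{L_2}=1$. If $m\gamma^2\le1$, then $m^2\gamma^2/4\le\kappa_\gamma(m)$, and $\tilde g=g$ works by (2).

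Otherwise consider the entire function $g(z)\exp(\gamma^{-2}\sum_jz_j^2)=\sum_\nu b_\nu z^\nu$. By Fourier inversion and $\gamma^{-2}<m$, it is bounded by $e^{Cm}$ on the polydisc of radius $2$. Thus $|b_\nu|\le e^{Cm}2^{-|\nu|}$. For a large constant $K$, the function
$$\tilde g(x)=e^{-|x|^2/\gamma^2}\sum_{|\nu|\le Km}b_\nu x^\nu$$
is within $e^{-m}$ of $g$ on $X$. By (3),
$$\|\tilde g\|_{H_\gamma}^2=\sum_{|\nu|\le Km}b_\nu^2\,\nu!\,(\gamma^2/2)^{|\nu|}\le e^{Cm}(Km\gamma^2)^{Km}\le e^{C_1\kappa_\gamma(m)}.$$

ii) Assume $\|f\|_{H_\gamma}=1$. By (3) and Cauchy–Schwarz, $f$ is entire and $|f(x+iy)|\le e^{2|y|^2/\gamma^2}$. Let $b_\nu$ be its tensor Chebyshev coefficients on $[-1,1]^d$, and let $j=\max_i\nu_i$. Shifting the contour by $t>0$ in an angular variable with $\nu_i=j$ gives
$$|b_\nu|\le2^d\exp(2\gamma^{-2}\sinh^2t-tj).$$
Take $t=\frac14\log(1+j\gamma^2)$. Since
$$4\sinh^2t=(1-e^{-2t})(e^{2t}-1)\le t(e^{4t}-1)=tj\gamma^2,$$
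we get $|b_\nu|\le2^de^{-\kappa_\gamma(j)/8}$. For $j>m$ we have $\kappa_\gamma(j)\ge\kappa_\gamma(m)+(j-m)/m$. Each $j$ corresponds to at most $d(j+1)^{d-1}$ indices $\nu$, so summing over $j>m$ proves the claim. ∎

**Proof of Lemma 3.** Rescale to $Q=[0,G]^d$. For $w,z\in\mathbb C$ with $|z|\le4$,
$$\big|\log|t+z-w|-\log|t-w|\big|\le\log\Big(1+\frac4{|t-w|}\Big)+\log\Big(1+\frac4{|t+z-w|}\Big).$$
The integral of the right side over $t\in[0,G]$ is at most $C\log(2G)$. Let $U(x)$ be the mean of $\big|\log|F(x+z)|-\log|F(x)|\big|$ over the torus $|z_1|=\dots=|z_d|=4$. Shifting one variable at a time and factorizing $F$ in that variable yields
$$\int_QU\,dx\le AG^d,\qquad A=CK\log(2G)\ge1.$$

We may assume that $|F|>1$ on at most a fraction $\eta/4$ of $Q$, since otherwise we are done. By Markov's inequality, at least $\eta G^d/2$ of the cells with $\sup|F|\ge1$ then contain a point $x$ with $|F(x)|\le1$ and $U(x)\le4A/\eta$.

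Fix such a cell and point. The torus mean of $\log_+|F(x+z)|$ is at most $4A/\eta$. This function is subharmonic in each variable, so the Poisson formula gives $|F(x+z)|\le\exp(4\cdot3^dA/\eta)$ on the polydisc of radius $2$. By Cauchy's estimates, a Taylor polynomial $F_1$ of degree $j\le CA/\eta$ is within $1/8$ of $F$ on the cell. Markov's inequality for derivatives gives $\sup|\nabla F_1|\le Cj^2\sup|F_1|$ there. Hence $|F_1|\ge7/16$, and so $|F|\ge1/4$, on a subcube of side $c(\eta/A)^2$. Summing over the cells finishes the proof. ∎

### 4.2 Proofs of Section 3

Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$, and identify functions with their values at the $x_i$. Put
$$\psi(u)=|\tau-\mathbf 1_{\{u<0\}}|\,u,\qquad\xi_i=\psi(y_i-f^\star(x_i)).$$
Then $\mathbb E(\xi_i\mid x_i)=0$. The optimality condition for $f=f_{D,\lambda}$ is
$$f=\sum_ib_ik_{x_i},\qquad b_i=\frac{\psi(y_i-f(x_i))}{n\lambda}.\tag{7}$$
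The difference quotients of $\psi$ lie in $[c_\tau,1]$. Hence there are weights $w_i\in[c_\tau,1]$ with
$$\lambda\langle f,g\rangle_H+\langle w(f-f^\star),g\rangle_n=\langle\xi,g\rangle_n\qquad\text{for all }g\in H.\tag{8}$$

By (4) and the Hardy–Littlewood rearrangement inequality, every random variable $Z\in[0,1]$ satisfies
$$\mathbb E(1+|y|)^2Z\le4\Phi(\mathbb EZ).\tag{9}$$
Since $q>2$, direct integration gives
$$\Phi(Ku)\le CK^{1-2/q}\,uT(u)^2,\qquad K\ge1,\ u\in(0,1].\tag{10}$$

Finally, define the operator $A=n\lambda+\sum_{i\le n}k_{x_i}\otimes k_{x_i}$ and the leverage scores $\zeta_i=\langle k_{x_i},A^{-1}k_{x_i}\rangle_H$. The following lemma compares empirical and population norms. Its proof adapts the barrier method of [1], in the randomized form of [2].

**Lemma 10.** *Let $b$ be an integer with $1\le b\le n/2$. There is a set $B\subset X$, depending on $x_1,\dots,x_{2b}$, such that $\mathbb EP_X(B)\le2n\,\mathbb E\zeta_1/b$ and*
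$$\frac b5\int_{X\setminus B}g^2\,dP_X\le2b\lambda\|g\|_H^2+\sum_{i\le2b}g(x_i)^2\qquad\text{for all }g\in H.$$

**Proof.** Put $A_0=2b\lambda+\sum_{i\le b}k_{x_i}\otimes k_{x_i}$. For $t=1,\dots,b$, let $X_t=\{x:\langle k_x,A_{t-1}^{-1}k_x\rangle\le1\}$ and
$$A_t=A_{t-1}+\mathbf 1_{X_t}(x_{b+t})\,k_{x_{b+t}}\otimes k_{x_{b+t}}-\frac15\int_{X_t}k_x\otimes k_x\,dP_X(x).$$
Set $v=\mathbf 1_{X_t}(x_{b+t})A_{t-1}^{-1/2}k_{x_{b+t}}$, and let $\Sigma$ be the conditional mean of $v\otimes v$ given the past. Then $\|v\|\le1$ and $\Sigma\preceq1$, so $A_t\succeq\frac45A_{t-1}\succ0$. Operator convexity of the inverse gives
$$(1+v\otimes v-\Sigma/5)^{-1}\preceq\tfrac12(1+2v\otimes v)^{-1}+\tfrac12(1-2\Sigma/5)^{-1}\preceq1-\tfrac13v\otimes v+\tfrac13\Sigma.$$
Therefore $a_t(x)=\langle k_x,A_t^{-1}k_x\rangle$ is a nonnegative supermartingale for each $x$.

Let $B=X\setminus\bigcap_tX_t$. The asserted norm inequality follows from $A_b\succeq0$. The maximal inequality for supermartingales yields
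$$\mathbb EP_X(B)\le\mathbb E\min\{1,a_0(x_{b+1})\}\le2\,\mathbb E\frac{a_0(x_{b+1})}{1+a_0(x_{b+1})}.$$
Write $\Sigma_j=j^{-1}\sum_{i\le j}k_{x_i}\otimes k_{x_i}$. By the Sherman–Morrison formula, $2b\ge b+1$ and exchangeability, the right side is at most
$$\frac2{b+1}\,\mathbb E\operatorname{tr}\Sigma_{b+1}(\Sigma_{b+1}+\lambda)^{-1}.$$
This trace is concave in $\Sigma_{b+1}$, and $\Sigma_n$ is the average of the corresponding operators over all subsamples of size $b+1$. The expected trace is therefore at most $\mathbb E\operatorname{tr}\Sigma_n(\Sigma_n+\lambda)^{-1}=n\,\mathbb E\zeta_1$. ∎

**Proof of Theorem 5.** Put
$$g=f_{D,\lambda}-f_0,\qquad\|g\|_*^2=\lambda\|g\|_H^2+\|g\|_n^2,\qquad W=\frac1n\Big\|\sum_i\xi_iA^{-1/2}k_{x_i}\Big\|_H^2.$$
Cauchy–Schwarz gives $\langle\xi,g\rangle_n\le\sqrt W\|g\|_*$, so (8) implies
$$\|g\|_*^2\le C\big(W+\lambda\|f_0\|_H^2+\|f_0-f^\star\|_n^2\big).\tag{11}$$
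We also have the pointwise bound
$$|[f_{D,\lambda}]_M-f^\star|\le\min\{|g|,2M\}+|f_0-f^\star|.\tag{12}$$

For $I\subset\{1,\dots,n\}$, let $S_I=\sum_{i\in I}k_{x_i}\otimes k_{x_i}$. The operator $S_I(S_I+n\lambda)^{-1}$ is bounded above by both $1$ and $S_I/(n\lambda)$. Splitting its trace over the subspace defining $N(\varepsilon)$ and its orthogonal complement gives
$$\sum_{i\in I}\zeta_i\le\operatorname{tr}S_I(S_I+n\lambda)^{-1}\le N(\varepsilon)+\frac{|I|\varepsilon}{n\lambda}.\tag{13}$$

i) Apply (13) with $I=\{i:\zeta_i>t\}$ and $\varepsilon=n\lambda t/2$. Then $|I|\le2N(\varepsilon)/t$, and by exchangeability $\mathbb P(\zeta_1>t)\le\lambda N(\varepsilon)/\varepsilon$. This bound vanishes for $\varepsilon\ge1$. Integrating over $t$ and using (9), we obtain
$$\mathbb E\zeta_1\le2\mathcal V(\lambda),\qquad\mathbb EW=\mathbb E\,\xi_1^2\zeta_1\le8\mathcal V(\lambda).$$
Lemma 10 with $b=\lfloor n/2\rfloor$ gives $\int\min\{g^2,4\}\,dP_X\le C\|g\|_*^2+4P_X(B)$, where $\mathbb EP_X(B)\le C\mathcal V(\lambda)$. Now combine (11) and (12).

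ii) By (13), $\sum_i\zeta_i\le N_1:=N(\lambda)+1$. Put $j=\lceil\varrho\rceil$. If $n<4j$, the assertion follows from $\mathcal E_M\le4M^2$. Otherwise apply Lemma 10 to $2j$ disjoint blocks of size $2b$, where $b=\lfloor n/(4j)\rfloor$. Each block has $P_X(B)>24N_1/b$ with probability at most $1/12$. The probability that $j$ or more blocks do so is at most $4^j12^{-j}\le e^{-\varrho}$. Outside this event, averaging over $j$ of the other blocks gives
$$\int\min\{g^2,4M^2\}\,dP_X\le C\|g\|_*^2+CM^2\varrho N_1/n.$$

Conditional symmetrization, the Khintchine–Kahane inequality and (4) yield
$$\|W\|_{L_\varrho}\le C\varrho\Big\|\frac1n\sum_i\xi_i^2\zeta_i\Big\|_{L_\varrho}\le\frac{C\varrho N_1}n\big\|\max_i\xi_i^2\big\|_{L_\varrho}\le\frac{C\varrho N_1}n(\varrho+\log n)^{2l}.$$
The probability that $W>e\|W\|_{L_\varrho}$ is at most $e^{-\varrho}$. By Bernstein's inequality, with probability at least $1-e^{-\varrho}$,
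$$\|f_0-f^\star\|_n^2\le2\|f_0-f^\star\|_{L_2(P_X)}^2+C\varrho(1+\|f_0\|_\infty^2)/n.$$
Inserting these bounds into (11) and (12) proves ii). ∎

For the remaining proofs, fix a real Schwartz function $S$ of bandwidth $1$ with $\int S=1$ and $S(0)>0$.

**Proof of Corollary 6.** We use the smoothing construction of [4], with $S$ in place of a Gaussian:
$$f_h(x)=\sum_{j=1}^s(-1)^{j+1}\binom sj\int S(t)f^\star(x+jht)\,dt.$$
This function has bandwidth $1/h$, and $\|f_h\|_{L_2}+\|f_h\|_\infty\le C$. Since $f_h-f^\star=\pm\int S(t)\Delta_{ht}^sf^\star\,dt$, Minkowski's inequality and (2) show that $f_0=f_h$ gives
$$\mathcal A\le C\big(h^{2\alpha}+\lambda\gamma^{-d}e^{\gamma^2/(4h^2)}\big).$$

i) Take $h=h_n$. By (5), $\mathcal A\le Cr_n$ in both cases. If $q=\infty$, Lemma 1 gives $N(\lambda)\le Ch_n^{-d}$. Theorem 5 ii) yields the probability bound, and integration over $\varrho$ yields the expectation bound. If $q<\infty$, Lemma 1 gives $\lambda N(\varepsilon)\le Cr_n\log^d(e/\varepsilon)$. By (10) and (5),
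$$\mathcal V(\lambda)\le\frac{Cr_nT(r_n)^2}{n\lambda}\int_0^1\Big(\frac{\log^d(e/\varepsilon)}\varepsilon\Big)^{1-2/q}d\varepsilon\le Cr_n.$$

ii) Take $h=\gamma$ and use $N(\lambda)\le C\gamma^{-d}(\log n)^{d/2}$ in Theorem 5 ii).

iii) The estimates in i) persist when $\lambda$ and $\gamma$ are rounded down to powers of $1/2$. Thus one candidate has expected excess risk at most $Cr_n$. Condition on the training half. Let $e$ be the excess risk of a candidate and $\hat e$ its empirical version on the validation half. For $t,t'\in[-1,1]$ we have $|L_\tau(y,t)-L_\tau(y,t')|\le2(1+|y|)|t-t'|$. Calibration, (9) and (10) therefore give
$$\operatorname{Var}\hat e\le C\Phi(Ce)/n\le C(e+r_n)T(r_n)^2/n.$$
Using $(|z|-a)_+\le z^2/(4a)$, we find that $(|\hat e-e|-(e+r_n)/2)_+$ has mean at most $CT(r_n)^2/n$. Let $Z$ be the sum of these variables over the candidates. The selected function has excess risk at most $3\min e+2r_n+4Z$, and $\mathbb EZ\le C(\log n)^2r_nh_n^d\le Cr_n$. ∎

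**Proof of Theorem 7.** Fix disjoint closed cubes $Q,Q'\subset X$. Let $P_X$ be uniform on each, with masses $r_n$ and $1-r_n$. Divide $Q$ into $G^d$ cells, where $G=\lceil1/h_n\rceil$. Let $\chi_j$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in cell $j$. For a small constant $a>0$, put
$$f_\omega=a\sum_j\omega_j\chi_j,\qquad\omega\in\{-1,1\}^{G^d}.$$
Let $y=0$ on $Q'$. On $Q$, let $y\in\{-\sigma,\sigma\}$ with $\sigma=T(r_n)\ge2$ and
$$P(y=\sigma\mid x)=\vartheta\big(f_\omega(x)/\sigma\big),\qquad\vartheta(t)=\frac{(1-\tau)(1+t)}{(1-\tau)(1+t)+\tau(1-t)}.$$
The conditional expectile is $f_\omega$. Condition (4) holds because $|y|\le T(r_n)$ and $P(y\ne0)=r_n$.

On $Q$ we have $|\Delta_t^sf_\omega|\le Ca(G|t|)^\alpha$. On $Q'$ this difference is at most $Ca$, and it vanishes unless $s|t|\ge\operatorname{dist}(Q,Q')$. Hence
$$\|\Delta_t^sf_\omega\|_{L_2(P_X)}\le Ca(\sqrt{r_n}\,G^\alpha+1)|t|^\alpha\le Ca|t|^\alpha,$$
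and all these distributions belong to $\mathcal P$ for small $a$.

On $[-1/2,1/2]$, the function $\vartheta$ is Lipschitz and bounded away from $0$ and $1$. By (5), the Kullback–Leibler divergence between the laws of $D$ for two sign vectors differing in one place is at most $Ca^2nr_nG^{-d}/\sigma^2\le Ca^2$. The corresponding targets have squared distance at least $ca^2r_nG^{-d}$. For small $a$, Assouad's lemma [16, Theorem 2.12] gives the lower bound $ca^2r_n$. ∎

We now construct the distributions for Theorem 8. Write $r=r_{n,\theta}$, $h=r^{1/(2\alpha)}$ and $p=r^\theta$. Then
$$\frac{T(p)^2}{nh^d}\asymp r.\tag{14}$$
In particular, $nr\ge ch^{-d}$ and $T(p)^2\le n$. Fix $\delta\in(0,1)$ such that $p\ge n^\delta r$ and $h\le n^{-\delta}$ for large $n$. Put $\varepsilon=\delta/(60d)$ and $J=\lceil1/\varepsilon\rceil$.

Choose disjoint closed cubes $Q_0,\dots,Q_J,Q',Q''$ in the interior of $X$, independently of $n$. The design is uniform on each cube. With a small constant $a\in(0,1]$, the masses and responses are as follows.

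- $Q_j$ has mass $p_j=p^{j/J}/2$. With $\sigma_j=T(2p_j)$, the response is $\sigma_j$ with probability $1-\tau$ and $-\sigma_j$ with probability $\tau$. Its expectile is $0$.
- $Q'$ has mass $r$, and $y=a$.
- $Q''$ has the remaining mass, which is at least $1/3$. Here $y=ah^\alpha\sin(x^{(1)}/h)$, where $x^{(1)}$ is the first coordinate.

Extend the targets on $Q'$ and $Q''$ by fixed smooth cutoffs. For small $a$, the resulting $f^\star$ satisfies the conditions of $\mathcal P_0$. To check (4), note that $|y|\le T(p)$, and that for $2p_j<u\le2p_{j-1}$ we have $P(|y|>T(u))\le\sum_{i\ge j}p_i\le2p_j$. Finally, define
$$v_j(m)=\sigma_j^2\min\{p_j,m^d/n\},\qquad V(m)=\sum_{j=0}^Jv_j(m),\qquad G_j=\lceil(np_j)^{1/d}\rceil.$$

**Lemma 11.** *With probability tending to one, all of the following hold.*

*a) Each cube contains between half and twice its expected number of inputs. If $Q_j$ is divided into $G_j^d$ cells, no cell contains more than $n^\varepsilon$ inputs.*

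*b) The inputs are $n^{-3}$-separated, and each has at most $C$ others within distance $n^{-1/d-\varepsilon}$.*

*c) For all $m\ge n^{\delta/2}$ and $F\in\Pi_m$, we have $\langle\xi,F\rangle_n\le C\sqrt{V(m)}\,\|F\|_n$.*

*d) For all $m\ge n^{\delta/2}$ and all $j$, there is a function $g$ of bandwidth $m$ with $|g|\le n^{-2}$ on the cubes other than $Q_j$, and*
$$\|g\|_\infty+\|g\|_{L_2}\le C,\qquad\langle\xi,g\rangle_n\ge c\sqrt{p_jv_j(m)}.$$

*e) Uniformly over $F\in\Pi_m$ with $m^d\le n^{1-\varepsilon}p$, the fraction of the inputs in $Q_J$ at which $|F|\ge1$ differs by $o(1)$ from the relative volume of $\{|F|\ge1\}$ in $Q_J$.*

**Proof.** Parts a) and b) follow from binomial tail bounds and union bounds, since the density is bounded. For example, the probability that some input has $K$ others within distance $n^{-1/d-\varepsilon}$ is at most $n(Cn^{-d\varepsilon})^K$. Part e) follows from the Vapnik–Chervonenkis inequality, because the sets involved have VC dimension $O(n^{1-\varepsilon}p)$ and $Q_J$ contains of order $np$ inputs.

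For c), it suffices to treat powers of two. Condition on the inputs, and let $\mathsf P$ be the orthogonal projection in $\mathbb R^n$ onto the evaluation vectors of $\Pi_m$. Its rank is at most $Cm^d$. Let $\xi^{(j)}$ be $\xi$ restricted to the inputs in $Q_j$, so that $\xi=\sum_j\xi^{(j)}$. By a), $|\mathsf P\xi^{(j)}|^2\le2np_j\sigma_j^2$. This quadratic form has mean at most $C\sigma_j^2m^d$ and variance at most $C\sigma_j^4m^d$. Hence $|\mathsf P\xi^{(j)}|^2\le Cnv_j(m)$, except with probability $Cm^{-d}$. These probabilities sum to $o(1)$.

For d), we have $(np_j)^{1/d}\ge c/h$, so it suffices to treat powers of two in $[n^{\delta/2}/2,(np_j)^{1/d}]$. For $\nu\in\mathbb Z^d\cap mQ_j$, put
$$Z_\nu=\sum_{x_i\in Q_j}\xi_iS(mx_i-\nu),\qquad g(x)=\sum_\nu\operatorname{sign}(Z_\nu)S(mx-\nu).$$
The bounds on $g$ follow from the rapid decay of $S$. Since $np_jm^{-d}\ge1$, we have $\mathbb EZ_\nu^2\asymp\sigma_j^2np_jm^{-d}$ and $\mathbb EZ_\nu^4\le C(\mathbb EZ_\nu^2)^2$. Hölder's inequality and the Efron–Stein inequality give, respectively,
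$$\mathbb E\sum_\nu|Z_\nu|\ge c\sigma_j\sqrt{np_jm^d},\qquad\operatorname{Var}\sum_\nu|Z_\nu|\le Cnp_j\sigma_j^2.$$
The sum therefore exceeds half its mean, except with probability $Cm^{-d}$. These probabilities again sum to $o(1)$. Finally, $\langle\xi,g\rangle_n=n^{-1}\sum_\nu|Z_\nu|+O(n^{-3/2})$, and the error term is negligible because $p_jv_j(m)\ge n^{-2}$. ∎

**Proof of Theorem 8.** Fix a sample with the properties in Lemma 11. Let $\lambda,\gamma>0$ be arbitrary, and write $f=f_{D,\lambda,\gamma}$. The rest of the argument is deterministic. Comparison with the zero function gives $\lambda\|f\|_{H_\gamma}^2\le n$ and $\|f\|_n^2\le Cn$. Put
$$m_*=n^{1/d+2\varepsilon},\qquad\mu=\lambda(1+\gamma^{-d}),\qquad\Lambda=\log\big(n\max\{1,1/\lambda\}\big),$$
and define the *resolution* $m>0$ by
$$\kappa_\gamma(m)=\frac{\varepsilon\Lambda}{(2d+2)C_1}.\tag{15}$$

*Step 1: a bound independent of $\lambda$.* We claim that $f$ and its coefficient vector $b$ from (7) satisfy
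$$|b|+\|f\|_{H_\gamma}\le n^Ce^{C\kappa_\gamma(m_*)}.\tag{16}$$
Since $\|f\|_n^2\le Cn$, it suffices to bound the least eigenvalue of the Gram matrix below by $n^{-C}e^{-C\kappa_\gamma(m_*)}$.

Suppose first that $\gamma\ge1/m_*$. Define
$$g_i(x)=\frac{S(m_*(x-x_i))}{S(0)}\prod_{j:\ 0<|x_j-x_i|\le n^{-1/d-\varepsilon}}\frac{\langle x-x_j,x_i-x_j\rangle}{|x_i-x_j|^2}.$$
This function has bandwidth $m_*$. By Lemma 11 b) and the decay of $S$, we have $\|g_i\|_{L_2}\le n^C$, $g_i(x_i)=1$, and $|g_i(x_j)|\le n^{-2}$ for $j\ne i$. Let $\tilde g_i$ come from Theorem 2 i). The matrix $(\tilde g_i(x_j))$ is within $1/2$ of the identity in operator norm. By the reproducing property, every $u\in\mathbb R^n$ thus satisfies
$$|u|/2\le\sqrt n\,\max_i\|\tilde g_i\|_{H_\gamma}\Big\|\sum_ju_jk_{x_j}\Big\|_{H_\gamma}.$$
This gives the eigenvalue bound.

If $\gamma<1/m_*$, the Gram matrix is the Schur product of the Gram matrix of width $1/m_*$ and a positive semidefinite matrix with unit diagonal. Its least eigenvalue is therefore at least that for width $1/m_*$. As $\kappa_{1/m_*}(m_*)\le1$, (16) follows.

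*Step 2: polynomial approximation.* If $\gamma\ge1/m_*$, there is a polynomial $F$ with
$$\sup_X|f-F|\le n^{-2},\qquad F\in\Pi_{\bar m},\qquad\bar m=\min\{Km,n^{1/d+3\varepsilon}\},\tag{17}$$
where $K\ge1$ is a constant. Indeed, $\|f\|_{H_\gamma}\le e^\Lambda$, and (15) gives $m\le C(\Lambda+\sqrt\Lambda/\gamma)\le e^{3\Lambda}$. Theorem 2 ii) and $\kappa_\gamma(Km)\ge K\kappa_\gamma(m)$ give the required accuracy at degree $Km$, for large $K$. They also give it at degree $n^\varepsilon m_*$, by (16) and $\kappa_\gamma(m_*)\ge\log2$.

*Step 3: consequences of a small error.* We show that, for a sufficiently small constant $c'$, the inequality $\mathcal E(f)\le c'r$ implies
$$\gamma\ge1/m_*,\qquad m\ge c/h,\qquad\mu\le Cr.\tag{18}$$
Since $Q'$ has mass $r$, this inequality forces $f\ge a/2$ on at least half of $Q'$.

If $\gamma<1/m_*$, then $|b|\le n^C$ by (16). Hence $|f|<a/2$ outside the balls of radius $(\log n)/m_*$ around the inputs. These balls have total volume $o(1)$, which is a contradiction.

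On each segment of $Q''$ parallel to the first axis, $F$ changes sign at most $Km$ times, while $f^\star$ completes at least $c/h$ periods. If $mh$ were smaller than a suitable constant, $F$ would have no sign change in half of these periods. On one half of each such period, $|[F]_1-f^\star|\ge|f^\star|$. By (17), this gives $\mathcal E(f)\ge ch^{2\alpha}=cr$, a contradiction for small $c'$. Thus $m\ge c/h$.

For the last claim, assume $\mu\ge r$. Then $\lambda\ge n^{-C}$, so $\Lambda\le C\log n$, and $|b|\le n^C$ by (7). Now (15) and $m\ge cn^\delta$ force $\gamma\le n^{-\delta/2}$. The cubes are separated, so $f_1=\sum_{x_i\in Q'}b_ik_{x_i}$ is within $a/4$ of $f$ on $Q'$. In particular, $\|f_1\|_{L_2}\ge c$, and (2) gives $\lambda\|f_1\|_{H_\gamma}^2\ge c\mu$. On the other hand,
$$\lambda\|f_1\|_{H_\gamma}^2=\frac1n\sum_{x_i\in Q'}\psi(a-f(x_i))f_1(x_i)\le2r.$$
Here we used Lemma 11 a) and $\psi(a-t)t'\le(a-t+t')^2/4\le1$ for $|t-t'|\le a/4$. This proves (18).

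*Step 4: the noise is fitted at many inputs.* In this step and the next, we assume only (18). Write $v_j=v_j(m)$ and $V=V(m)$. By (14), $V\ge v_J\ge cr$. Also $\|f^\star\|_n^2\le3r$. Taking $g=f$ in (8) and using (17) and Lemma 11 c), we obtain
$$\lambda\|f\|_{H_\gamma}^2+\|f\|_n^2\le CV.\tag{19}$$
Moreover, $e^\Lambda\le Cn^{2d+1}/\mu$. With $\varepsilon'=\varepsilon/(2d+2)$, equation (15) and $r\ge1/n$ yield
$$\mu e^{C_1\kappa_\gamma(m)}\le C\mu^{1-\varepsilon'}n^{(2d+1)\varepsilon'}\le Crn^\varepsilon.$$

Let $j$ be any index with $V\le n^{4\varepsilon}v_j$. Take $g$ from Lemma 11 d) and its approximation $\tilde g$ from Theorem 2 i). The preceding bound gives $\lambda\|\tilde g\|_{H_\gamma}^2\le Crn^\varepsilon$. Insert $\tilde g$ into (8). Since $f^\star=0$ on $Q_j$ and $|\tilde g|\le2n^{-2}$ on the other cubes, (19) gives
$$c\sqrt{p_jv_j}\le\langle\xi,\tilde g\rangle_n\le\frac Cn\sum_{x_i\in Q_j}|f(x_i)|+C\sqrt{Vrn^\varepsilon}.$$
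The last term is negligible, because $Vrn^\varepsilon\le2n^{5\varepsilon-\delta}p_jv_j$.

Put $t_j=\sqrt{v_j/p_j}\ge n^{-1/2}$. Over the inputs in $Q_j$, the average of $|f|$ is at least $ct_j$, and by (19) the average of $f^2$ is at most $CV/p_j$. The Paley–Zygmund inequality and (17) show that
$$|F(x_i)|\ge ct_j\quad\text{for a fraction at least }cv_j/V\text{ of the inputs in }Q_j.\tag{20}$$

*Step 5: from inputs to volume.* Suppose first that $m^d\le n^{1-2\varepsilon}p$. Then $v_J=\sigma_J^2m^d/n$ and $V\le(J+1)v_J$. By (20), Lemma 11 e) and (17), we have $|f|\ge ct_J$ on a fixed fraction of the volume of $Q_J$. Hence
$$\mathcal E(f)\ge cp_J\min\{1,t_J^2\}\ge c\min\{p,\ T(p)^2m^d/n\}.$$

Now suppose that $m^d>n^{1-2\varepsilon}p$. Put $u=\min\{1,m^d/n\}$, and let $j$ be the largest index with $2p_j\ge u$. Consecutive masses have ratio at most $n^\varepsilon$, so
$$u\le2p_j\le n^{2\varepsilon}u.$$
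For $i\le j$ we have $v_i\le\sigma_j^2u\le2v_j$. For $i>j$, the form of $T$ gives
$$v_i\le\sigma_i^2p_i\le n^\varepsilon\sigma_j^2p_j\le n^{3\varepsilon}v_j.$$
Thus $V\le n^{4\varepsilon}v_j$, and (20) applies. We also have $t_j^2\ge n^{-2\varepsilon}$ and $\bar m\le2n^{3\varepsilon}G_j$.

By (20) and Lemma 11 a), at least $cn^{-5\varepsilon}G_j^d$ cells of $Q_j$ contain a point with $|F|\ge ct_j$. Lemma 3, applied to a multiple of $F$, and (17) show that $|f|\ge ct_j$ on a fraction at least $cn^{-(5+18d)\varepsilon}$ of $Q_j$. By the choice of $\varepsilon$,
$$\mathcal E(f)\ge cp\,n^{-(7+18d)\varepsilon}\ge n^{\delta/2}r.$$
In both cases, (18) therefore implies
$$\mathcal E(f)\ge c\min\big\{T(p)^2m^d/n,\ n^{\delta/2}r\big\}.\tag{21}$$

*Conclusion.* Either $\mathcal E(f)>c'r$, or (18) holds. In the latter case, (21), (14) and $m\ge c/h$ give $\mathcal E(f)\ge cr$. This proves the first assertion.

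For $q=\infty$ and the parameters (6), we have $\mu\asymp n^{-2\alpha/(2\alpha+d)}$, and (15) gives $m\asymp\sqrt{\log n}\,n^{1/(2\alpha+d)}$. Thus (18) holds. Since $T(p)^2\asymp(\log n)^{2l}$, the second assertion follows from (21). ∎

**Proof of Corollary 9.** We may normalize the norm so that $k(x,x)=1$, which changes $\lambda$ only by a constant factor. Let $V$ be spanned by the representers of the derivatives of order less than $m-d/2$ at the points of a minimal $t$-net of $X$. By the embedding $W_2^m\subset C^{m-d/2}$ and Taylor's formula, every $f\perp V$ satisfies $\sup_X|f|\le Ct^{m-d/2}\|f\|_H$. Hence $N(\varepsilon)\le C\varepsilon^{-d/(2m-d)}$.

Let $h=n^{-1/(2\alpha+d)}$. Substituting $\varepsilon=h^{2m-d}v$ gives
$$\mathcal V(\lambda)\le\frac C{nh^d}\int_0^\infty\Phi\big(Cv^{-2m/(2m-d)}\big)\,dv.$$
The integral is finite by (10), because $q>4m/d$.

For $P\in\mathcal P_0$, the functions $f_t$ from the proof of Corollary 6 satisfy $\|f_t-f^\star\|_{L_2(\mathbb R^d)}\le Ct^\alpha$. Since $f_t-f_{2t}$ has bandwidth $1/t$, its $H$-norm is at most $Ct^{\alpha-m}$ for $t\le1$. Dyadic summation gives $\|f_h\|_H\le Ch^{\alpha-m}$, so $\mathcal A\le Ch^{2\alpha}$. Theorem 5 i) now yields the stated rate. If $q\le4\alpha/d$, the same argument applies with any $\alpha'\in(0,qd/4)$ in place of $\alpha$, and $2\alpha'/(2\alpha'+d)\to q/(q+2)$ as $\alpha'\to qd/4$.

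Finally, repeat the proof of Theorem 7 with $P_X(Q)=1/2$, $\sigma=2$, $G=\lceil1/h\rceil$ and amplitude $aG^{-\alpha}$. These distributions lie in $\mathcal P_0$ and give the minimax lower bound $cn^{-2\alpha/(2\alpha+d)}$. ∎
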